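# A Short Proof of the Delay-Robustness Criterion for Distributed Supervisory Control of Discrete-Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the delay-robustness criterion of Zhang, Cai, Gan and Wonham. The criterion concerns a nonblocking supervisor in minimal-state form. Such a supervisor is delay-robust exactly when the channeled system, reduced modulo its supremal quasi-congruence, is structurally deterministic and isomorphic to it. We write the isomorphism down: it sends a state to the projection of the language marked from that state. The proof applies to any set of channels and uses no theorem on observers. For 2-state channels and controllers that accept imported events at every state, the same map gives a test linear in the size of the channeled system's transition table. It also gives a short proof that delay-robustness passes to subsets of such channels.

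## I. Introduction

When the supervisor of a discrete-event system (DES) is distributed among several agents, the local controllers must report events to one another. These reports take time, so a design that is correct under instantaneous communication has to be checked again. Zhang et al. [1] model each delayed report by a 2-state channel and define *delay-robustness* by two language equalities and an observer property. Their main result [1, Theorem 1] reduces these conditions to a comparison of the delay-free supervisor with a quotient of the channeled system. They treat timed DES in [2], and Schouten et al. [3] give sufficient conditions for delay-robustness in terms of independence and mutual exclusion of events.

The proof in [1] rests on two results. The first is imported from the theory of Wong and Wonham [4] and Feng and Wonham [5]. It characterizes observers by structural determinism of the quotient [6, Theorem 6.7.1]. The second [1, Proposition 1] identifies a structurally deterministic quotient with the minimal recognizer of the projected language. It is obtained from four language inclusions, followed by a minimality argument that composes two congruences. In related work, Malik et al. [7] connect the observer property with observation equivalence, and Pena et al. [8] verify that property in time quadratic in the number of states.

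Our proof needs neither of the two results, nor a translation into observation equivalence. The states of the minimal supervisor may be taken to be languages, namely the residuals of its marked behavior. Each state $y$ of the channeled system also determines a language $F(y)$, its projected marked future. If delay-robustness holds, the fibers of $F$ are the cells of the quotient. If the quotient is the supervisor, the quotient map is $F$. Thus no projected automaton has to be constructed, and no automaton has to be proved minimal.

The underlying ideas are classical. Residuals as states go back to Nerode [9] and Brzozowski [10], and Rutten [11] makes systematic use of the map from a state to its language. Our one lemma is the familiar fact that bisimilar states have the same traces [12]. The closest antecedent of our necessity argument is Engelfriet's result [13] that the converse holds for determinate processes. The contribution here is the direct derivation of the criterion. The only outside fact used in the proof is the description of the minimal recognizer by residuals.

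We first recall the model, then state and prove the criterion. Next we draw two consequences for controllers that accept imported events at every state: a direct test, and a new proof of [1, Theorem 2]. A small example and conclusions follow.

## II. Preliminaries

### A. Notation

Except for the quotient defined in Sect. III, a DES is a finite, reachable, deterministic automaton with a partial transition function. Its closed and marked behaviors are written $L(\cdot)$ and $L_m(\cdot)$. The empty string is $\epsilon$, and $\overline K$ is the prefix closure of $K$. For a map $g$ and a set $A$, we write $g(A)=\{g(a)\mid a\in A\}$.

The *residual* of $K\subseteq\Sigma^*$ by $t\in\Sigma^*$ is $K/t=\{w\mid tw\in K\}$. Thus $(K/t)/w=K/tw$, and $K/t\neq\emptyset$ iff $t\in\overline K$. Up to isomorphism, the minimal trim recognizer $(X,\Sigma,\xi,x_0,X_m)$ of a nonempty regular language $K$ is given by

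$$X=\{K/t\mid t\in\overline K\},\qquad x_0=K,\qquad X_m=\{x\in X\mid \epsilon\in x\},\qquad \xi(x,t)=x/t, \tag{1}$$

where $\xi(x,t)$ is defined iff $x/t\neq\emptyset$ [9], [10]. We put $x\cdot t=\{x/t\}$ in that case, and $x\cdot t=\emptyset$ otherwise.

### B. Distributed Control without Communication Delay

The plant consists of $n$ agents with disjoint alphabets $\Sigma_1,\dots,\Sigma_n$, whose union is $\Sigma$. Agent $j$ together with its local controller forms a DES $\mathbf{SUP}_j$. Its alphabet consists of $\Sigma_j$ and some events *imported* from other agents. The synchronous product of the $\mathbf{SUP}_j$ has the same behaviors as a nonblocking monolithic supervisor $\mathbf{SUP}$, with

$$L_m(\mathbf{SUP})=K,\qquad L(\mathbf{SUP})=\overline K.$$

As in [1], where isomorphism is tested on minimal-state DES (footnote 6 there), $\mathbf{SUP}$ is taken to be minimal. We identify it with (1). We assume $K\ne\emptyset$; otherwise both conditions of Theorem 1 just say that the channeled system is the empty DES.

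## III. Distributed Control with Communication Delay

Suppose $\mathbf{SUP}_j$ imports $r\in\Sigma_i$. To delay this communication, rename $r$ in $\mathbf{SUP}_j$ as a fresh *signal event* $r'_j$, and adjoin the channel

$$\mathbf{CH}(i,r,j):\qquad 0\xrightarrow{\ r\ }1\xrightarrow{\ r'_j\ }0 .$$

State $0$ is initial and is the only marker state. Do this for each channel in a chosen set $\mathcal C$. The reachable synchronous product of the renamed components and the channels is the *channeled behavior*

$$\mathbf{SUP}'=(Y,\Sigma',\eta,y_0,Y_m).$$

Let $P:\Sigma'^*\to\Sigma^*$ be the natural projection, which erases the events of $\Sigma'-\Sigma$.

### A. The Delay-robustness Criterion

**Definition 1** ([1]). $\mathbf{SUP}$ is *delay-robust* relative to $\mathcal C$ if

$$PL(\mathbf{SUP}')=\overline K, \tag{2a}$$

$$PL_m(\mathbf{SUP}')=K, \tag{2b}$$

and, for all $s\in L(\mathbf{SUP}')$ and $w\in\Sigma^*$,

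$$(Ps)w\in K\ \Rightarrow\ (\exists v\in\Sigma'^*)\ Pv=w\ \ \&\ \ sv\in L_m(\mathbf{SUP}'). \tag{2c}$$

For $y\in Y$ and $t\in\Sigma^*$ define

$$y\cdot t=\{\eta(y,s)\mid Ps=t,\ \eta(y,s)\text{ is defined}\},\qquad F(y)=\{t\in\Sigma^*\mid (y\cdot t)\cap Y_m\neq\emptyset\}. \tag{3}$$

We call $F(y)$ the *future* of $y$. On both $X$ and $Y$, the dot extends to sets of states by union. Clearly $y\in y\cdot\epsilon$ and $(y\cdot t)\cdot w=y\cdot tw$. The latter gives

$$F(y)/t=\bigcup_{z\in y\cdot t}F(z). \tag{4}$$

In this notation (2a)–(2c) read, respectively, for all $t$ and $y$:

$$y_0\cdot t\neq\emptyset\iff K/t\neq\emptyset, \tag{5a}$$

$$F(y_0)=K, \tag{5b}$$

$$y\in y_0\cdot t\ \Rightarrow\ K/t\subseteq F(y). \tag{5c}$$

Next we recall the quotient [4]–[6]. The partition of $Y$ into the fibers of a map $g$ is a *quasi-congruence* if $g(y)=g(y')$ implies

$$g(y\cdot\sigma)=g(y'\cdot\sigma)\quad\text{for all }\sigma\in\Sigma, \tag{6a}$$

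$$g\big((y\cdot\epsilon)\cap Y_m\big)=g\big((y'\cdot\epsilon)\cap Y_m\big). \tag{6b}$$

The *supremal* quasi-congruence is the coarsest one. Let $p$ send each state to its cell in that partition. The quotient $\mathbf{QCSUP}'$ has state set $p(Y)$, initial state $p(y_0)$, marker set $p(Y_m)$, and transitions

$$\zeta(q,t)=\bigcup_{p(y)=q}p(y\cdot t),\qquad t\in\Sigma^*, \tag{7}$$

as in [1, Appendix A]. It is *structurally deterministic* if every $\zeta(q,t)$, including those with $t=\epsilon$, has at most one element.

**Theorem 1** ([1, Theorem 1]). *Let $\mathbf{SUP}$ be the minimal trim recognizer of $K$, and let $\mathbf{SUP}'$ be any DES over $\Sigma'\supseteq\Sigma$, for instance the channeled behavior for any set $\mathcal C$. The delay-robustness conditions (2a)–(2c) hold if and only if the quotient $\mathbf{QCSUP}'$ is a structurally deterministic isomorphic copy of $\mathbf{SUP}$.*

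One observation serves both directions.

**Lemma 1.** *States in the same cell of a quasi-congruence have the same future.*

*Proof.* Let $g$ satisfy (6). We show by induction on $|t|$ that the truth of $t\in F(y)$ depends only on $g(y)$. First, $\epsilon\in F(y)$ says that the set in (6b) is nonempty. Next, by (4), $\sigma t\in F(y)$ says that $t\in F(z)$ for some $z\in y\cdot\sigma$. By induction this depends only on $g(y\cdot\sigma)$, hence by (6a) only on $g(y)$. ∎

*Proof of Theorem 1.* (If) Identify the quotient with $\mathbf{SUP}$, so that $p:Y\to X$, $p(y_0)=K$ and $p(Y_m)=X_m$. Structural determinism gives $p(y\cdot\epsilon)=\{p(y)\}$. For $\sigma\in\Sigma$, (6a) and (7) give $p(y\cdot\sigma)=\zeta(p(y),\sigma)=p(y)\cdot\sigma$. Composing these steps,

$$p(y\cdot t)=p(y)\cdot t\qquad(y\in Y,\ t\in\Sigma^*). \tag{8}$$

We claim that $F=p$. By (1) and (8), $t\in p(y)$ iff some $z\in y\cdot t$ has $p(z)\in X_m$, that is, shares a cell with a marker state. If $t\in F(y)$, such a $z$ exists by (3). Conversely, any such $z$ has $\epsilon\in F(z)$ by Lemma 1, and then $t\in F(y)$ by (4). This proves the claim.

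Hence $F(y_0)=K$, which is (5b). Also (8) gives $F(y_0\cdot t)=K\cdot t$, which yields (5a) and (5c).

(Only if) For $y\in y_0\cdot t$, (4) and (5b) give $F(y)\subseteq K/t$. Together with (5c) and (5a), this shows

$$y\in y_0\cdot t\ \Rightarrow\ F(y)=K/t\neq\emptyset. \tag{9}$$

Every state lies in some $y_0\cdot t$, so $F$ maps $Y$ into $X$. By (5a) it is onto.

Let $y\in y_0\cdot t$ and $w\in\Sigma^*$. Each $z\in y\cdot w$ lies in $y_0\cdot tw$, so $F(z)=K/tw=F(y)/w\ne\emptyset$ by (9). If there is no such $z$, then $F(y)/w=\emptyset$ by (4). In both cases

$$F(y\cdot w)=F(y)\cdot w. \tag{10}$$

In particular $F$ is constant on $y\cdot\epsilon$. This set meets $Y_m$ iff $\epsilon\in F(y)$, so

$$F\big((y\cdot\epsilon)\cap Y_m\big)=\{F(y)\}\cap X_m. \tag{11}$$

The right sides of (10) and (11) depend on $y$ only through $F(y)$. So the fibers of $F$ form a quasi-congruence, and by Lemma 1 it is the coarsest.

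Name each cell by its value of $F$. The quotient then has state set $X$ and initial state $K$. Its marker set is $X_m$, by the union of (11) over all $y$. Its transitions are $\zeta(x,w)=x\cdot w$, by (10). It is therefore structurally deterministic and equal to $\mathbf{SUP}$. ∎

*Remark 1.* The proof does not depend on how the definition of quasi-congruence is phrased. One may impose (6a) for all strings, including $\epsilon$. One may also encode marking by a visible selfloop at each marker state, which replaces $(y\cdot\epsilon)\cap Y_m$ in (6b) by $((y\cdot\epsilon)\cap Y_m)\cdot\epsilon$. Lemma 1 and the "if" part use only (6a) and whether the set in (6b) is empty. In the "only if" part, (10) and (11) verify each of these variants.

*Remark 2.* Taking $\mathbf{SUP}$ minimal loses nothing, because delay-robustness depends on $\mathbf{SUP}$ only through $K$. The convention is also necessary for the criterion: when (2) holds, the quotient is the minimal recognizer, so it is not isomorphic to a larger one.

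### B. A Direct Test and Subsets of Channels

The proof of Theorem 1 is complete, and it used no property of the channels. We now specialize to the 2-state channels above and adopt the convention of [1, Remark 1]:

**(A)** Every event imported by $\mathbf{SUP}_j$ is defined at every state of $\mathbf{SUP}_j$, for $j=1,\dots,n$.

Call a state of $\mathbf{SUP}'$ *idle* if all channels are at $0$. The map $F$ can then be recognized by local conditions.

**Proposition 1.** *Under (A), $\mathbf{SUP}$ is delay-robust relative to $\mathcal C$ iff there is a map $h:Y\to X$ with $h(y_0)=x_0$ such that*

*(a) for every transition $z=\eta(y,\sigma)$ with $\sigma\in\Sigma'$, the state $\xi(h(y),P\sigma)$ is defined and equals $h(z)$;*

*(b) for every idle $y$, each event defined at $h(y)$ is defined at $y$, and $y\in Y_m$ iff $h(y)\in X_m$.*

The proof is in Appendix A. Condition (a) determines $h$ along any spanning tree rooted at $y_0$. Given the two transition tables and the idle states, one traversal therefore decides delay-robustness with $O(|\Sigma'|\,|Y|)$ table look-ups. For comparison, [1] estimates $O(|\Sigma'|\,|Y|^4)$ for computing the quotient. Neither bound includes the construction of $\mathbf{SUP}'$, whose size may be exponential in the number of components and channels.

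Restricting $h$ gives the second theorem of [1]; see Appendix B.

**Theorem 2** ([1, Theorem 2]). *Under (A), delay-robustness relative to $\mathcal C$ implies delay-robustness relative to every subset of $\mathcal C$.*

## IV. Example – Two Agents

Let $\Sigma_1=\{b\}$ and $\Sigma_2=\{r\}$. The only channel is $\mathbf{CH}(2,r,1)$, with signal event $r'$. Every component starts at state $0$.

*Case 1 – One-slot buffer.* Let $K=(rb)^*$. Both components are the cycle $0\xrightarrow{r}1\xrightarrow{b}0$, with marker state $0$ and the selfloops needed for (A). Then $\mathbf{SUP}'$ is the cycle

$$y_0\xrightarrow{r}y_1\xrightarrow{r'}y_2\xrightarrow{b}y_0,$$

with marker state $y_0$. The futures are $F(y_0)=K$ and $F(y_1)=F(y_2)=K/r$. The cells $\{y_0\}$ and $\{y_1,y_2\}$ reproduce $\mathbf{SUP}$, which is therefore delay-robust.

*Case 2 – Stop command.* Let $K=b^*r$. Both components have the transition $0\xrightarrow{r}1$ and marker state $1$. In addition, $\mathbf{SUP}_1$ has a $b$-selfloop at $0$ and an $r$-selfloop at $1$, while $\mathbf{SUP}_2$ imports nothing. Then $\mathbf{SUP}'$ is $y_0\xrightarrow{r}y_1\xrightarrow{r'}y_2$, with $b$-selfloops at $y_0$ and $y_1$ and marker state $y_2$. Here $F(y_1)=b^*$ but $K/r=\{\epsilon\}$. So (9) fails, and $\mathbf{SUP}$ is not delay-robust: agent 1 can keep working while the command is in transit.

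## V. Conclusions and Future Work

For a minimal nonblocking supervisor, the criterion of [1] follows from the identification of the quotient map with the map sending each state to its future. Under (A), that map also yields a test by one traversal and the inheritance of delay-robustness by subsets of channels. A natural next question is when the conditions of Proposition 1 can be checked on the components, without forming $\mathbf{SUP}'$.

## Appendix A: Proof of Proposition 1

No signal event is defined at an idle state, and every marker state is idle. By (A), the signal event of a full channel can always occur. It empties that channel and fills no other, so every state leads to an idle state by signal events alone.

(Only if) Take $h=F$. Then $h(y_0)=x_0$, and (10) gives (a). Let $y$ be idle. If $\sigma$ is defined at $F(y)$, then by (10) some string with projection $\sigma$ is defined at $y$. That string must begin with $\sigma$. Also $y\cdot\epsilon=\{y\}$, so $y\in Y_m$ iff $\epsilon\in F(y)$. This proves (b).

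(If) By (a), $y\in y_0\cdot t$ implies $h(y)=K/t\ne\emptyset$. Hence $PL(\mathbf{SUP}')\subseteq\overline K$. Since marker states are idle, (b) gives $PL_m(\mathbf{SUP}')\subseteq K$.

Now let $y\in y_0\cdot t$ and $w\in K/t$. From $y$, empty the channels, and then execute the events of $w$ in order, emptying the channels after each. After a prefix $u$ of $w$, the value of $h$ is $K/tu$. So by (b) each next event is defined, and the final idle state is marked. Thus $w\in F(y)$, which proves (5c).

Taking $y=y_0$ and $t=\epsilon$ gives $K\subseteq PL_m(\mathbf{SUP}')$. Taking prefixes gives $\overline K\subseteq PL(\mathbf{SUP}')$. ∎

## Appendix B: Proof of Theorem 2

It suffices to remove one channel $\mathbf{CH}(i,r,j)$. Let $\mathbf{SUP}''$ be the resulting channeled behavior. Identify each of its states with the tuple of component states for $\mathbf{SUP}'$ obtained by placing the removed channel at $0$. This preserves the initial state, idleness and marking.

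The same events of $\Sigma$ are defined at corresponding tuples. Only $r$ needs checking, and it is prevented neither by the empty channel nor, by (A), by $\mathbf{SUP}_j$.

An $r$-transition of $\mathbf{SUP}''$ corresponds to the path $r\,r'_j$ in $\mathbf{SUP}'$, and every other transition corresponds to itself. So each state of $\mathbf{SUP}''$ is reachable in $\mathbf{SUP}'$. The map $h$ given by Proposition 1 for $\mathbf{SUP}'$ therefore restricts to a map satisfying (a) and (b) for $\mathbf{SUP}''$. Proposition 1 now gives the result. ∎
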